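# The Limits of Informed Sampling for Shortest-Path Planning Among Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Informed planners sample a heuristic estimate of the *omniscient set*, the states that lie on paths shorter than the current solution. They can converge linearly (i.e., geometrically) in empty space, and it has been suggested that better admissible heuristics might achieve the same among obstacles.

This paper proves that they cannot. It considers Euclidean path length in $\mathbb R^n$ and planners that join their samples by straight edges. The free space is any compact set whose boundary has measure zero, with the start and goal in its interior. If the straight path is blocked, then uniform sampling of any admissible sets, including the omniscient set itself, almost surely leaves an error of at least $i^{-2-o(1)}$ after $i$ samples. More generally, the error is bounded from below in terms of the accumulated ratio of precision to recall, and linear convergence requires sets of exponentially small recall.

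Exact exponents are found for two classes of obstacles. Among disjoint convex polytopes, a roadmap built by omniscient sampling has error $i^{-2/3+o(1)}$ in every dimension, and no admissible heuristic does better. Among smooth obstacles, every admissible heuristic leaves an error of at least $i^{-2/n-o(1)}$, and this is attained around a ball in general position. Finally, a planner that uses only collision checks and sets of vanishing recall is shown to converge linearly among disjoint convex polytopes.

## I. Introduction

Sampling-based planners such as PRM [1] and RRT* [2] approximate shortest paths by connecting random states. Once a solution is known, much of the state space is irrelevant. Informed RRT* [3], [4] exploits this by sampling only the *$L^2$ informed set*, an ellipsoid that contains every shorter path.

Gammell, Barfoot, and Srinivasa [4] give a general framework for this idea. The ideal sampling domain is the omniscient set, and estimates of it are graded by their precision and recall. An estimate is admissible if it contains the omniscient set. They show that the $L^2$ informed set gives linear convergence with unlimited rewiring and no obstacles, which is a case where it equals the omniscient set. They close by identifying precise admissible sets as a central challenge and suggesting that such sets might restore linear convergence among obstacles.

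This paper determines how far that programme can go by giving the planner the omniscient set at no cost. Linear convergence still fails on every blocked problem. A blocked path must turn, and the states at which a nearly optimal path can turn appreciably are a vanishing fraction of the states through which it can pass.

A perfect heuristic is nevertheless valuable, and its value depends on the obstacles (Table I). It removes the state dimension from the convergence exponent among disjoint convex polytopes. It cannot even double the exponent among smooth obstacles.

**Table I.** Almost-sure error after $i$ uniform samples on blocked problems, up to factors $i^{o(1)}$. The last two columns refer to the roadmap planner of Section V.

| Obstacles | Lower bound for all admissible sets | Omniscient set | $L^2$ informed set |
|---|---|---|---|
| Arbitrary (Definition 1) | $i^{-2}$ | | |
| Disjoint convex polytopes | $i^{-2/3}$ | $i^{-2/3}$ | $i^{-2/(n+2)}$ |
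| Smooth | $i^{-2/n}$ | $i^{-2/n}$ under condition (5) | $i^{-2/(2n-1)}$ |

Section II defines the planning model and a measure of sampling effort, and Section III reviews earlier work. Section IV presents the bound for arbitrary obstacles and Section V the exact exponents. Section VI presents a linearly convergent planner, and Section VII discusses the scope of the results. The longer proofs are in the appendices.

### A. Statement of Contributions

For blocked minimum-path-length problems (Definition 1) and planners that connect samples by straight edges (Definition 3), this paper:

- Bounds the error of every such planner in terms of precision and recall (Theorem 7). This rules out linear convergence for uniform sampling of any admissible sets (Corollary 8) and quantifies the recall that must be given up (Corollary 9).
- Proves that the best exponent for admissible sampling is at most $2/3$ on all polyhedral problems and exactly $2/3$ among disjoint convex polytopes (Theorem 11).
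- Proves that it is at most $2/n$ on all smooth problems, with equality under a volume condition (Theorem 12).
- Constructs a planner that converges linearly among unknown disjoint convex polytopes (Theorem 13).

## II. Omniscient Sets and Sampling Effort

Lebesgue measure is denoted by $\lambda$ and the Euclidean norm by $|\cdot|$. Paths are parameterized by arc length unless stated otherwise.

**Definition 1 (Blocked problem).** Let $n\ge2$. The free space is a compact set $F\subset\mathbb R^n$ with $\lambda(\partial F)=0$, and the start $s$ and goal $t$ lie in its interior. A *solution* is a path in $F$ from $s$ to $t$, and its cost is its length. A solution of finite cost is assumed to exist, so the optimum $c^*$ is attained. The problem is *blocked* if $c^*>|t-s|$. An *$\varepsilon$-solution* is a solution of cost less than $c^*+\varepsilon$.

**Definition 2 (Omniscient and informed sets [4]).** Let $g(x)$ and $h(x)$ be the lengths of the shortest paths in $F$ from $s$ to $x$ and from $x$ to $t$. The omniscient set for a cost $c\le\infty$ is
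$$X_f(c)=\{x\in F: g(x)+h(x)<c\}.$$
An estimate $Y$ of $X_f$ has *precision* $\lambda(Y\cap X_f)/\lambda(Y)$ and *recall* $\lambda(Y\cap X_f)/\lambda(X_f)$. It is *admissible* if $Y\supseteq X_f$. The $L^2$ informed set is the admissible set $\{x\in F:|x-s|+|t-x|<c\}$.

We write $X_\varepsilon=X_f(c^*+\varepsilon)$ and $V(\varepsilon)=\lambda(X_\varepsilon)$. The functions $g$ and $h$ are lower semicontinuous, so these sets are measurable.

**Definition 3 (Sampling planner).** A planner starts from a finite set of *seeds* $S\subset F$ that contains $s$ and $t$. It is assumed that no optimal solution is polygonal with all its vertices in $S$. At iteration $i$ the planner chooses a probability density $q_i$, using the history and any knowledge of the problem, and draws $x_i$ from it. It reports a nonincreasing cost $c_i$ that is either infinite or the cost of a polygonal solution with vertices in $S\cup\{x_1,\dots,x_i\}$.

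The planner uses *admissible sampling* if each $q_i$ is uniform on a superset of $X_f(c_{i-1})$. It uses *omniscient sampling* if each $q_i$ is uniform on $X_f(c_{i-1})$. A run *converges linearly* if $c_i-c^*=O(\mu^i)$ for some $\mu\in(0,1)$.

For $S=\{s,t\}$, the assumption on the seeds says exactly that the problem is blocked. Other seeds allow for an initial solution found by any method. Connection rules, rewiring, batching, and pruning are unrestricted. Samples rejected by a heuristic and repeated draws of the goal are not counted as iterations.

**Definition 4 (Sampling effort).** The *gain* of iteration $i$ and the accumulated *effort* are
$$\gamma_i=\lambda\big(X_f(c_{i-1})\big)\operatorname*{ess\,sup}_{X_f(c_{i-1})}q_i,\qquad N_i=\sum_{j\le i}\gamma_j .$$
Let $T_\varepsilon$ be the first $i$ with $c_i<c^*+\varepsilon$, and let $N(\varepsilon)=N_{T_\varepsilon}$. Both are infinite if there is no such $i$.

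For uniform sampling of a set with positive recall,
$$\gamma_i=\frac{\mathrm{Precision}_i}{\mathrm{Recall}_i}.\tag{1}$$
Admissible sampling therefore has $N_i\le i$, with equality for omniscient sampling.

The letters $C$ and $\kappa$ denote positive constants that may change between lines. They may depend on the problem, its dimension, and the seeds, but not on $\varepsilon$ or the sampling strategy. All statements concern $\varepsilon$ below a threshold with the same dependence.

**Lemma 5 (The least measure of the omniscient set).** $V(\varepsilon)\ge\kappa\,\varepsilon^{(n-1)/2}$.

*Proof.* A prolate hyperspheroid with focal distance $r$ and transverse diameter $r+\beta$ has measure
$$2^{-n}\zeta_n\,(r+\beta)\,(2r\beta+\beta^2)^{(n-1)/2},\tag{2}$$
where $\zeta_n$ is the measure of the unit ball. Fix $r<|t-s|$ such that the ball $B(s,2r)$ lies in $F$. An optimal path contains a state $y$ with $|y-s|=r$, and $h(y)\le c^*-r$. For $\varepsilon\le r$, the hyperspheroid with foci $s,y$ and $\beta=\varepsilon$ lies in this ball, and hence in $X_\varepsilon$. ∎

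The next lemma bounds adaptive samples as though they formed a Poisson process. Fix $\varepsilon,\rho>0$ and let $d_i=\operatorname{ess\,sup}_{X_\varepsilon}q_i$. Call the sample $x_i$ *counted* if $d_1+\dots+d_i\le\rho$.

**Lemma 6 (Counting tuples of adaptive samples).** Let $\phi\ge0$ be measurable and vanish outside $X_\varepsilon^k$. The expected sum of $\phi$ over ordered $k$-tuples of distinct counted samples is at most $\rho^k\int\phi$.

*Proof.* Let $\rho_i=\max\{0,\rho-d_1-\dots-d_i\}$. We show that, given the first $i$ iterations, the expected sum over counted tuples with increasing indices greater than $i$ is at most $(\rho_i^k/k!)\int\phi$. The case $k=0$ is trivial.

Consider tuples with first index $j$. Both $\rho_j$ and whether $x_j$ is counted are determined before $x_j$ is drawn. Apply the induction hypothesis after iteration $j$ and then average over $x_j$. This bounds the contribution of a counted $j$ by $d_j\rho_j^{k-1}\int\phi/(k-1)!$. The sum of $d_j\rho_j^{k-1}$ over counted $j>i$ is a lower Riemann sum and is at most $\rho_i^k/k$. This completes the induction. Summing over the $k!$ orderings proves the lemma. ∎

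Let $\mathcal E(\varepsilon,\rho)$ be the event that some polygonal $\varepsilon$-solution has only seeds and counted samples as vertices. For $i\le T_\varepsilon$ we have $X_f(c_{i-1})\supseteq X_\varepsilon$, and so $d_i\le\gamma_i/V(\varepsilon)$. Therefore
$$\{N(\varepsilon)\le N\}\subseteq\mathcal E\big(\varepsilon,N/V(\varepsilon)\big).\tag{3}$$

Several proofs also use the saving from cutting a corner. Suppose a path has mean velocities $\bar a$ and $\bar a'$ on adjacent intervals of length $\Delta$. Since $|\bar a+\bar a'|^2\le4-|\bar a-\bar a'|^2$, replacing it by the chord across both intervals saves
$$2\Delta-\Delta|\bar a+\bar a'|\ \ge\ \tfrac14\Delta|\bar a-\bar a'|^2.\tag{4}$$

## III. Prior Work on Informed Convergence

### A. Admissible Informed Sets

The best-case analysis in [3], [4] gives linear convergence for Informed RRT* without obstacles, and [4] shows that unfocused RRT* is sublinear. Admissible sampling has since been extended to kinodynamic problems [5] and Riemannian costs [6]. It has also been combined with ordered search and adaptive heuristics [7], [8].

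These works construct particular heuristics. The lower bounds here apply to all admissible heuristics for Euclidean path length. They are similar in spirit to the result of Helmert and Röger [9] that almost perfect heuristics need not make discrete search efficient.

### B. Sampling with Reduced Recall

Many planners deliberately favour part of the omniscient set. RRT*-Smart [10] samples near the vertices of a simplified solution. Other methods use local ellipsoids [11], [12], tubes around the current path [13], or greedy informed sets [14]. Their speed is supported by experiments, while their analyses concern set inclusions and asymptotic optimality.

Corollary 9 shows that such concentration is necessary for linear convergence. The planner of Section VI takes the idea of sampling near turns from [10]. It adds interpolation between the turns of different solutions, which locates the ridges of the obstacles.

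### C. Convergence Rates

Finite-sample and rate bounds are known for roadmaps and trees built from nonadaptive samples [15]–[17]. For example, FMT* has error $O(i^{-1/n+\nu})$ in obstacle-free space for any $\nu>0$ when suitably tuned [15]. In global optimization, pure adaptive search converges linearly on Lipschitz problems by sampling uniformly from the improving points [18].

Omniscient sampling differs from pure adaptive search because it samples states on improving paths, not the paths themselves. To our knowledge, no published analysis determines its rate among obstacles.

## IV. A Limit for Arbitrary Obstacles

The main result needs no clearance, smoothness, or uniqueness of the optimal path.

**Theorem 7 (The effort needed to approach a blocked optimum).** For every blocked problem and seed set there is a constant $C$ such that every sampling planner satisfies
$$\Pr\big(N(\varepsilon)\le N\big)\le C\,N\,\varepsilon^{1/2}$$
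for all $N>0$ and all small $\varepsilon$.

*Proof.* The proof is in Appendix A. It shows that the edges of $\varepsilon$-solutions are, on average, closely aligned with $\nabla g$ at both ends. A path can only turn at a sample if one of its two edges there is misaligned, and misaligned edges are too rare to be found with little effort. ∎

**Corollary 8 (No admissible heuristic gives linear convergence).** On every blocked problem, a planner that uses admissible sampling has $\mathbb E[c_i-c^*]\ge\kappa\, i^{-2}$. Almost surely,
$$c_i-c^*\ge i^{-2}(\log_2 i)^{-3}\quad\text{for all large } i.$$

*Proof.* Since $N_i\le i$, Theorem 7 gives $\Pr(c_i<c^*+\varepsilon)\le Ci\varepsilon^{1/2}$. Taking $\varepsilon$ to be a small multiple of $i^{-2}$ proves the first claim. For $i=2^{j+1}$ and $\varepsilon=4^{-j}j^{-3}$, the probabilities are summable in $j$. The second claim follows from the Borel–Cantelli lemma and the monotonicity of $c_i$. ∎

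**Corollary 9 (Linear convergence requires vanishing recall).** Consider any sampling planner on a blocked problem. Almost surely, if $c_i-c^*=O(\mu^i)$ for some $\mu\in(0,1)$, then $N_i\ge\mu^{-i/2+o(i)}$. If each $q_i$ is uniform on a set, then in such a run one of the first $i$ sets has recall at most $\mu^{i/2-o(i)}$.

*Proof.* Theorem 7 and the Borel–Cantelli lemma along $\varepsilon=2^{-j}$ give $N(\varepsilon)\ge\varepsilon^{-1/2+o(1)}$ almost surely. Take $\varepsilon$ to be a large multiple of $\mu^i$, so that $N_i\ge N(\varepsilon)$. Some $j\le i$ has $\gamma_j\ge N_i/i$, and (1) gives $\mathrm{Recall}_j\le1/\gamma_j$. ∎

## V. Rates of Convergence

**Definition 10 (Classes of obstacles).** A problem is *polyhedral* if $F$ is a finite union of compact convex polytopes. For the other two classes, let $F=X\setminus\bigcup_j\operatorname{int}O_j$, where $X$ is a convex body and the $O_j$ are finitely many pairwise disjoint compact subsets of its interior. The problem has *disjoint convex polytopes* if $X$ and the $O_j$ are $n$-dimensional convex polytopes. It is *smooth* if each $O_j$ is the closure of a domain with $C^2$ boundary.

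The hypercube-obstacle benchmark of [4] has disjoint convex polytopes.

The upper bounds use the *roadmap planner*. It fixes a radius $\eta\in(0,\infty]$, joins all mutually visible seeds and samples within distance $\eta$, and reports the shortest solution in this graph. Constants in these bounds may also depend on $\eta$.

**Theorem 11 (A dimension-free exponent among polytopes).**

(a) On every blocked polyhedral problem, every sampling planner satisfies $\Pr(N(\varepsilon)\le N)\le CN\varepsilon^{3/2}$. Admissible sampling therefore has $c_i-c^*\ge i^{-2/3-o(1)}$ almost surely.

(b) On every blocked problem with disjoint convex polytopes, the roadmap planner with omniscient sampling has
$$\mathbb E[T_\varepsilon]=\Theta(\varepsilon^{-3/2}),\qquad c_i-c^*=i^{-2/3+o(1)}\ \text{ almost surely}.$$
With uniform sampling of the $L^2$ informed set, these become $\Theta(\varepsilon^{-(n+2)/2})$ and $i^{-2/(n+2)+o(1)}$.

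*Proof.* The proof is in Appendix B. The omniscient set has measure of order $\varepsilon^{(n-1)/2}$. A bend requires a sample that is accurate to $\varepsilon$ in the two directions across a ridge and to $\varepsilon^{1/2}$ in the other $n-2$. The ratio of these measures is $\varepsilon^{3/2}$. ∎

**Theorem 12 (The curse of dimensionality survives a perfect heuristic).** Consider a blocked smooth problem.

(a) Every sampling planner has $N(\varepsilon)\ge\varepsilon^{-n/2+o(1)}$ almost surely. Admissible sampling therefore has $c_i-c^*\ge i^{-2/n-o(1)}$ almost surely.

(b) The roadmap planner with uniform sampling of the $L^2$ informed set has $c_i-c^*=i^{-2/(2n-1)+o(1)}$ almost surely. With omniscient sampling it has $c_i-c^*=i^{-2/n+o(1)}$ almost surely, provided that
$$V(\varepsilon)=O(\varepsilon^{(n-1)/2}).\tag{5}$$

(c) Condition (5) holds if the only obstacle is a ball whose centre is not on the line through $s$ and $t$.

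*Proof.* The proof is in Appendix C. ∎

Appendix C also shows that a polygonal $\varepsilon$-solution of a blocked smooth problem has at least $\kappa\varepsilon^{-1/2}$ vertices. No choice of sampling densities gives linear convergence on these problems.

## VI. Corner Sampling

Linear convergence is possible among polytopes if recall is allowed to vanish. The difficulty is that a near-optimal cost locates a bend only to within $\varepsilon^{1/2}$, while a useful sample must be within $\varepsilon$ of an unknown ridge. The sharp turns of near-optimal solutions are that close to the ridge. Since the ridge is flat, so are their convex combinations.

Alg. 1 uses this observation. The routine $\mathtt{Stratify}(Q,\ell)$ divides the cube $Q$ into the coarsest regular grid of side at most $\ell$ and draws one uniform sample from each cell.

---

**Alg. 1: $\mathtt{CornerSampling}(M)$**

Let $r_j=2^{-j}M^{-3}$ and $\varepsilon_j=r_j^2$. Set $P_0=\mathtt{Stratify}(Q,\varepsilon_0/M)$, where $Q$ is a cube containing $F$. For $j=0,1,2,\dots$:

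1. Build the visibility graph on $P_j\cup\{s,t\}$. Let $\operatorname{dist}_j$ be distance in this graph, and let $\hat c_j=\operatorname{dist}_j(s,t)$. Keep the best solution found so far.
2. Call $v\in P_j$ a *corner* if it has neighbours $u$ and $w$, each at least $1/M$ away, such that the unit vectors along $v-u$ and $w-v$ differ by at least $1/M$ and
$$\operatorname{dist}_j(s,u)+|v-u|+|w-v|+\operatorname{dist}_j(w,t)<\hat c_j+\varepsilon_j.$$
3. Let $R_j$ consist of $s$, $t$, and a maximal $(r_j/M)$-separated set of corners.
4. Form every convex combination $q$ of at most $n$ members of $R_j$ whose weights are multiples of $1/M$. For each such $q$ and each $\ell\in\{r_{j+1},\varepsilon_{j+1}\}$, put the samples $\mathtt{Stratify}(q+\ell[-M^3,M^3]^n,\ \ell/M)$ into $P_{j+1}$.

---

The parameter is removed by interleaving the copies $M=1,2,\dots$, with copy $M$ receiving one in every $2^M$ operations. An operation is a sample, a collision check of a segment, or a step of exact real arithmetic, including square roots.

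**Theorem 13 (Linear convergence among unknown polytopes).** The interleaved planner needs only $s$, $t$, $Q$, and a collision checker for segments. On every blocked problem with disjoint convex polytopes there is a $\mu<1$ such that, in every run, its error after $i$ operations is $O(\mu^i)$. The same bound holds after $i$ samples.

*Proof.* The proof is in Appendix D. ∎

## VII. Discussion & Conclusion

Linear convergence in empty space does not come from perfect precision and recall alone. It also depends on the optimal path being straight. Once that path must turn, uniform sampling of any admissible sets needs polynomially many samples in $1/\varepsilon$ (Corollary 8). Among disjoint convex polytopes, omniscient sampling needs $\Theta(\varepsilon^{-3/2})$ samples, while a planner with no description of the obstacles needs only $O(\log(1/\varepsilon))$ (Theorems 11 and 13).

The results are asymptotic, and their constants may depend strongly on dimension. Alg. 1 shows what is possible, but its constants are far too large for practical use. Differential constraints and other cost functions are not treated.

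The lower bounds concern solutions whose vertices are seeds or samples. They do not cover local optimizers that keep creating other vertices. Finitely many other vertices can be absorbed into the seeds by conditioning on an initial part of the run. The almost-sure lower bounds then continue to hold, unless finitely many vertices already contain an exactly optimal path. This covers steering in RRT* without pruning, since the vertices created by truncated steps are separated by the step length and are therefore finite in number.

We do not know whether the exponent $2$ in Corollary 8 is the best possible for arbitrary obstacles. The planar case of Theorem 12 shows that it cannot be lowered below $1$.

## Appendix A: Proof of Theorem 7

The function $g$ is locally 1-Lipschitz on the open set $\{x\in\operatorname{int}F:g(x)<\infty\}$. Let $e(x)=\nabla g(x)$ at the points of this set where $g$ is differentiable, and let $e(x)=0$ elsewhere. Then $|e|\le1$. By Rademacher's theorem and $\lambda(\partial F)=0$, the first case covers almost all of $X_\varepsilon$.

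Call an ordered pair $(u,v)$ of distinct states *useful* if
$$[u,v]\subset F\quad\text{and}\quad g(u)+|v-u|+h(v)<c^*+\varepsilon.$$
Every edge of a polygonal $\varepsilon$-solution is useful. The length, direction, slack, and weight of a useful pair are
$$r=|v-u|,\qquad a=\frac{v-u}{r},\qquad b=g(u)+r-g(v),\qquad w=r+\frac b\varepsilon,$$
and its misalignment is $\alpha^2=|a-e(u)|^2+|a-e(v)|^2$.

A useful pair has $0\le b<\varepsilon$ and $[u,v]\subset X_\varepsilon$. Each of its subsegments, with the same orientation, is useful and has no greater slack.

**Lemma 14 (Useful edges follow the gradient).** Write $V=V(\varepsilon)$. Then
$$\iint_{\rm useful}\frac{\alpha^2}{w}\,du\,dv\le C\,V\varepsilon^{(n+1)/2}.\tag{6}$$
For every fixed $u$,
$$\int_{\{v:\,(u,v)\ {\rm useful}\}}|a-e(v)|^2\,dv\le C\varepsilon V^{1-1/n}.\tag{7}$$
The same bound holds for the integral of $|a-e(u)|^2$ over $u$ when $v$ is fixed.

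*Proof.* Let $G(\ell,\beta)$ be the set of useful pairs with $r\le\ell$ and $b\le\beta$. Its section $U$ at a fixed $u$ is star-shaped about $u$. Let $R(a)$ be its radial function.

For almost every direction $a$, the function $g$ has gradient $e$ at almost every point of the corresponding ray in $U$. It is also 1-Lipschitz along this ray. The slack is therefore the integral of $1-a\cdot e$. Since $|a-e|^2\le2(1-a\cdot e)$,
$$\int_0^{R(a)}|a-e(u+ra)|^2\,dr\le2\beta .$$
Polar coordinates give, for $m\in\{0,1\}$,
$$\int_U r^m|a-e(v)|^2\,dv\le2\beta\int R(a)^{n-1+m}\,da.\tag{8}$$
Moreover, $\int R^n\,da=n\lambda(U)\le nV$. Taking $m=0$, $\ell=\infty$, and $\beta=\varepsilon$, Hölder's inequality gives (7). The same argument applies with the two ends exchanged.

Let $m_G<\infty$ be the measure of $G(\ell,\beta)$ in $\mathbb R^{2n}$. Integrating (8) with $m=1$ over the fixed end gives
$$\iint_{G(\ell,\beta)} r|a-e(v)|^2\le2n\beta\, m_G,\qquad \iint_{G(\ell,\beta)} r|a-e(u)|^2\le2n\beta\, m_G.\tag{9}$$
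By the second inequality, at least half of $G(\ell,\beta)$ satisfies $|a-e(u)|\le(4n\beta/r)^{1/2}$. For fixed $u$ and $r$, these directions have spherical measure at most $C(\beta/r)^{(n-1)/2}$. Since $u\in X_\varepsilon$,
$$m_G\le CV\int_0^\ell r^{n-1}(\beta/r)^{(n-1)/2}\,dr\le CV\ell^{(n+1)/2}\beta^{(n-1)/2}.$$
Substituting this into (9) gives $\iint_{G(\ell,\beta)}r\alpha^2\le CV(\ell\beta)^{(n+1)/2}$. Apply this bound to the lengths $r\in(2^{-j-1}\ell,2^{-j}\ell]$ and sum over $j\ge0$. As $n\ge2$, the sum converges and
$$\iint_{G(\ell,\beta)}\alpha^2\le CV\ell^{(n-1)/2}\beta^{(n+1)/2}.$$

Pairs with $w\in(\omega/2,\omega]$ lie in $G(\omega,\varepsilon\omega)$. They contribute at most $CV\varepsilon^{(n+1)/2}\omega^{n-1}$ to (6). Every weight is at most $c^*+2$, so summing over dyadic $\omega$ proves (6). ∎

**Lemma 15 (Near-optimal solutions turn at samples).** There is a $\theta>0$ such that, for small $\varepsilon$, every polygonal $\varepsilon$-solution with distinct vertices satisfies
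$$\sum_{\text{vertices }v\notin S}|a_{\rm out}(v)-a_{\rm in}(v)|\ge\theta,$$
where $a_{\rm in}(v)$ and $a_{\rm out}(v)$ are the directions of the edges at $v$.

*Proof.* Otherwise there are solutions whose costs tend to $c^*$ and whose sums tend to zero. Pass to a subsequence that uses the same seeds in the same order. Between consecutive seeds, all edge directions differ by $o(1)$. Each such piece therefore converges to a straight segment, and its length converges to the length of that segment. As $F$ is closed, the limit is an optimal polygonal solution with vertices in $S$. This contradicts Definition 3. ∎

*Proof of Theorem 7.* Set $\rho=N/V$. Let $Z_1$ be the sum of $\alpha^2/w$ over useful pairs of counted samples. Let $Z_2$ be the sum of $|a-e(x)|^2$ over useful pairs formed by a seed and a counted sample $x$, in either order. Lemmas 5, 6, and 14 give
$$\mathbb E Z_1\le\frac{CN^2\varepsilon^{(n+1)/2}}{V}\le CN^2\varepsilon,\qquad \mathbb E Z_2\le CN\varepsilon V^{-1/n}\le CN\varepsilon^{1/2}.$$

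On the event $\mathcal E(\varepsilon,\rho)$, take the corresponding solution and remove loops so that its vertices are distinct. Its slacks sum to its cost minus $c^*$, so its weights sum to at most $c^*+2$. At most $2|S|$ of its edges touch a seed. At each vertex,
$$|a_{\rm out}-a_{\rm in}|\le|a_{\rm out}-e(v)|+|a_{\rm in}-e(v)|.$$
Lemma 15 and the Cauchy–Schwarz inequality now give
$$\theta\le\sqrt{2(c^*+2)Z_1}+\sqrt{2|S|Z_2}.$$
Thus $Z_1+Z_2\ge\kappa$ on this event. By (3) and Markov's inequality,
$$\Pr(N(\varepsilon)\le N)\le C(N^2\varepsilon+N\varepsilon^{1/2}).$$
This proves the theorem when $N\varepsilon^{1/2}\le1$, and the theorem is trivial otherwise. ∎

## Appendix B: Proof of Theorem 11

### A. The Lower Bound

Write $F$ as a union of $m$ compact convex polytopes, called *cells*. A *bend* of a polygonal path is a point where its direction changes.

Two standard facts about CAT(0) spaces are used [19, Part II]. By Reshetnyak's theorem, gluing two complete CAT(0) spaces along isometric closed convex subsets gives a CAT(0) space in which both are convex. In any CAT(0) space, the point $p$ at fraction $\chi$ of the geodesic from $s$ to $t$ satisfies, for all $y$,
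$$d(y,p)^2\le(1-\chi)\,d(y,s)^2+\chi\, d(y,t)^2-\chi(1-\chi)\,d(s,t)^2.\tag{10}$$
Gluing spaces along the sequence of convex sets that a path visits is an idea from the study of billiards [20].

**Lemma 16 (The shape of near-optimal solutions).** There is a finite family $\Sigma^*$ of polygonal optimal solutions such that every $\varepsilon$-solution $\sigma$ has the following properties.

1. There is a step function $z$ with at most $m$ pieces and $\int|\sigma'-z|^2\le2\varepsilon$.
2. Some $\sigma^*\in\Sigma^*$ satisfies $|\sigma(\tau)-\sigma^*(\tau)|\le C\varepsilon^{1/2}$ for all $\tau\in[0,c^*]$.

In particular, $V(\varepsilon)\le C\varepsilon^{(n-1)/2}$.

*Proof.* Let $L$ be the length of $\sigma$, and set $\tau_0=0$. Given $\tau_j<L$, choose among the cells containing $\sigma(\tau_j)$ one, $E_j$, whose last visit by $\sigma$ is latest. Let $\tau_{j+1}$ be the time of that visit. The cells are closed and finite in number, so $\tau_{j+1}>\tau_j$. No cell is chosen twice, so the process reaches $L$ in at most $m$ steps.

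Let $\bar\sigma$ interpolate $\sigma$ linearly between the times $\tau_j$, and put $z=\bar\sigma'$. The curve $\bar\sigma$ lies in $F$, so $\int|z|\ge c^*$. On each piece $z$ is the mean of $\sigma'$. Hence
$$\int|\sigma'-z|^2=\int(1-|z|^2)\le2\int(1-|z|)\le2\varepsilon.$$
This proves the first property. It also gives $|\sigma-\bar\sigma|\le C\varepsilon^{1/2}$ by the Cauchy–Schwarz inequality.

Glue disjoint copies of $E_0,E_1,\dots$ in order along the sets $E_j\cap E_{j+1}$. The result is a CAT(0) space with a length-preserving, 1-Lipschitz map to $F$. Consider its geodesic from $s$ in the first copy to $t$ in the last. It meets each copy in a convex set, so it maps to a polygonal solution $\sigma^*$. The curve $\bar\sigma$ lifts to this space, so $\sigma^*$ has cost less than $c^*+\varepsilon$. There are finitely many possible sequences of cells. For small $\varepsilon$ the cost of $\sigma^*$ must therefore equal $c^*$. Let $\Sigma^*$ consist of the optimal solutions that arise in this way.

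The lift of $\bar\sigma(\tau)$ is within $\tau$ of $s$ and within $c^*-\tau+\varepsilon$ of $t$. With $\chi=\tau/c^*$, inequality (10) gives $|\bar\sigma(\tau)-\sigma^*(\tau)|^2\le2c^*\varepsilon+\varepsilon^2$. This proves the second property. Every state in $X_\varepsilon$ lies on an $\varepsilon$-solution, so $X_\varepsilon$ is contained in finitely many tubes of radius $C\varepsilon^{1/2}$. ∎

Choose finitely many hyperplanes such that every cell is an intersection of their closed half-spaces. Let $\mathcal R$ be the union of the $(n-2)$-dimensional intersections of pairs of them. If a ball meets at most one of the hyperplanes, then its intersection with $F$ is convex. If a small ball meets two, they are not parallel, and its centre is close to their intersection. For small $\Delta$ it follows that
$$F\cap B(y,2\Delta)\text{ is not convex}\quad\Longrightarrow\quad\operatorname{dist}(y,\mathcal R)\le C\Delta.\tag{11}$$

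**Lemma 17 (Every bend needs an accurate vertex).** Let $\sigma$ be a polygonal $\varepsilon$-solution, and let $p$ be a bend of the path $\sigma^*$ given by Lemma 16. Then $\sigma$ has a vertex within $C\varepsilon^{1/2}$ of $p$ and within $C\varepsilon$ of $\mathcal R$.

*Proof.* Let $p=\sigma^*(\tau_p)$. Let $a$ and $a'$ be the directions before and after $p$, and put $\theta=|a-a'|$. For a large constant $K$, set $\Delta=K\varepsilon$ and $J=\lceil\varepsilon^{-1/2}\rceil$. For $-J\le j<J$, let $\bar a_j$ and $\bar z_j$ be the means of $\sigma'$ and $z$ on $I_j=[\tau_p+j\Delta,\tau_p+(j+1)\Delta]$.

Lemma 16 gives $|\bar a_j-\bar z_j|\le(2/K)^{1/2}$. It also shows that the averages of $\bar a_j$ over $j<0$ and over $j\ge0$ are within $C/K$ of $a$ and $a'$, respectively. For large $K$, therefore, $\sum_j|\bar z_j-\bar z_{j-1}|\ge\theta/2$. At most $2m$ terms of this sum are nonzero. Increasing $K$ if necessary, some $j$ has
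$$|\bar a_j-\bar a_{j-1}|\ge\frac{\theta}{8m}.$$

The path $\sigma$ thus has a vertex in $I_{j-1}\cup I_j$. By (4), the chord across these intervals saves at least $K\varepsilon\theta^2/(256m^2)$, which exceeds $\varepsilon$ for large $K$. That chord cannot lie in $F$. By (11), the vertex is within $C\Delta$ of $\mathcal R$. It is within $J\Delta+C\varepsilon^{1/2}$ of $p$. ∎

*Proof of Theorem 11(a).* Every path in $\Sigma^*$ has a bend that is not a seed. For small $\varepsilon$, the vertex that Lemma 17 provides near this bend is a sample. It lies in a deterministic subset of $X_\varepsilon$ of measure at most $C\varepsilon^2\varepsilon^{(n-2)/2}$. Lemma 6 gives
$$\Pr\big(\mathcal E(\varepsilon,\rho)\big)\le C\rho\,\varepsilon^{(n+2)/2}.\tag{12}$$
The probability bound now follows from (3) and Lemma 5. The almost-sure bound follows from the Borel–Cantelli lemma, as in Corollary 8. ∎

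### B. The Upper Bound

Suppose the obstacles are disjoint convex polytopes, and fix $\sigma^*\in\Sigma^*$. The free space is locally convex away from the obstacles. Every bend of $\sigma^*$ therefore lies on an obstacle, and $\sigma^*$ lies in the interior of $X$.

Divide each straight piece of $\sigma^*$ into $D$ equal segments. Choose $D$ so that every segment is shorter than $\eta/2$ and shorter than one third of the distance between any two obstacles. Let the division points be $s=p_0,p_1,\dots,p_{k+1}=t$.

**Lemma 18 (Targets along an optimal path).** There are constants $\delta,\kappa_0>0$, linear subspaces $A_l$ of dimension $n-2$, and sets $B_l(\varepsilon)$, for $1\le l\le k$, with the following properties.

1. Each $B_l(\varepsilon)$ lies within $\delta\varepsilon^{1/2}$ of $p_l$ and has measure at least $\kappa\varepsilon^{(n+2)/2}$. Any choice of one state from each set, taken in order, gives an $\varepsilon$-solution.
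2. If $p_l$ is not a bend, then $B_l(\varepsilon)$ contains a ball of radius $\kappa_0\varepsilon^{1/2}$. If it is a bend, then for every $y\in A_l$ with $|y|\le\frac34\delta\varepsilon^{1/2}$, the set contains a ball of radius $\kappa_0\varepsilon$ lying within $\delta\varepsilon$ of $p_l+y$.
3. Near a bend $p_l$, the obstacle is an intersection of at most two half-spaces whose boundaries contain $p_l+A_l$.

*Proof.* If $[p_l,p_{l+1}]$ touches an obstacle $O$, choose a closed half-space $H_l$ that contains the segment and misses $\operatorname{int}O$. Otherwise let $H_l=\mathbb R^n$. Let $W_l$ be the cone of directions from $p_l$ into $H_{l-1}\cap H_l$.

This cone is defined by at most two linear inequalities, so it contains a subspace $A_l$ of dimension $n-2$. It also has nonempty interior. Indeed, the two segments at $p_l$ together touch at most one obstacle $O$, and for $o\in\operatorname{int}O$ the vector $p_l-o$ satisfies the inequalities strictly.

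Moving each $p_l$ by a small $y_l\in W_l$ keeps each segment in its half-space and away from all other obstacles. If $a_l$ is the direction of $[p_l,p_{l+1}]$, the resulting solution has cost
$$c^*+\sum_l(a_{l-1}-a_l)\cdot y_l+O\big(\max_l|y_l|^2\big).\tag{13}$$
Optimality forces $a_{l-1}-a_l$ to be orthogonal to $A_l$. This vector is zero unless $p_l$ is a bend.

Let $B_l(\varepsilon)$ consist of the states $p_l+y$ with $y\in W_l$ and $|y|\le\delta\varepsilon^{1/2}$. At a bend, also require $\operatorname{dist}(y,A_l)\le\delta\varepsilon$. The cost (13) is then at most $c^*+C\delta\varepsilon$. Since $W_l$ is the sum of $A_l$ and a planar cone with nonempty interior, the first two properties hold for small $\delta$.

Near a bend, the obstacle coincides with $p_l+\Gamma$ for a closed convex cone $\Gamma$. Suppose that $y\in A_l\setminus\Gamma$. For small $\tau>0$, moving $p_l$ to $p_l+\tau y$ costs $O(\tau^2)$ and gives that vertex clearance at least $\kappa\tau$. By (4), cutting the corner within this clearance saves an amount of order $\tau$, which contradicts optimality. Hence $A_l\subseteq\Gamma$, and $\Gamma$ is the sum of $A_l$ and a planar convex cone. This proves the third property. ∎

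*Proof of Theorem 11(b).* Consider the iterations during which $\varepsilon\le c_{i-1}-c^*<2\varepsilon$. The omniscient set contains every $B_l(\varepsilon)$ and has measure at most $V(2\varepsilon)\le C\varepsilon^{(n-1)/2}$. Each iteration hits any specified target with conditional probability at least $\kappa\varepsilon^{3/2}$. The phase is over once all $k$ targets have been hit, so its expected length is at most $C\varepsilon^{-3/2}$.

The same argument, with the measure bounded by $\lambda(F)$, shows that any fixed small error is reached in finite expected time. Summing over dyadic phases gives $\mathbb E T_\varepsilon\le C\varepsilon^{-3/2}$. Part (a) gives the matching lower bound.

The $L^2$ informed set contains the targets and has measure at most $\lambda(F)$, which gives $\mathbb E T_\varepsilon\le C\varepsilon^{-(n+2)/2}$. Since $|t-s|<c^*$, it also contains a fixed neighbourhood of $s$. Its sampling density is therefore bounded, and
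$$\{T_\varepsilon\le i\}\subseteq\mathcal E(\varepsilon,Ci).\tag{14}$$
Together with (12), this gives the matching lower bound.

Let $p=3/2$ or $p=(n+2)/2$, respectively. These tail bounds, Markov's inequality, and the Borel–Cantelli lemma along $\varepsilon=2^{-j}$ give $T_\varepsilon=\varepsilon^{-p+o(1)}$ almost surely. By monotonicity, this is equivalent to $c_i-c^*=i^{-1/p+o(1)}$. ∎

## Appendix C: Proof of Theorem 12

The free space of a smooth problem has positive reach. In a closed set of reach at least $R$, two points at distance $r<2R$ are joined by a path of length at most $2R\arcsin(r/2R)$ [21]. Nearby states $u,v\in F$ are therefore joined in $F$ by a path of length at most
$$|u-v|+C|u-v|^3.\tag{15}$$

### A. The Lower Bound

Let $\sigma$ be a polygonal $\varepsilon$-solution of length $L$ with distinct vertices. Define the *defect* of a parameter interval to be its length minus the length of its chord. The defect of a subinterval is no larger.

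Take nonoverlapping intervals of length at most a small $H$, and replace $\sigma$ on each by a path satisfying (15). The result has cost at least $c^*$, so
$$\sum_I\operatorname{defect}(I)\le\varepsilon+CH^2.\tag{16}$$

*Many windows contain a vertex.* Divide $[0,L)$ into $J=\lceil L\varepsilon^{-1/2}\rceil$ half-open windows of equal length $\Delta$. Let $\bar a_j$ be the mean of $\sigma'$ on window $j$. Apply (4) and (16) to pairs of adjacent windows, once for each parity of $j$. This gives
$$\sum_j|\bar a_j-\bar a_{j-1}|^2\le C\varepsilon/\Delta\le C/J.$$

Let $\Lambda=\sum_j|\bar a_j-\bar a_{j-1}|$. Each $\bar a_j$ is within $\Lambda$ of the overall mean $(t-s)/L$. Applying (16) to single windows gives
$$c^*-C\varepsilon\le\Delta\sum_j|\bar a_j|\le|t-s|+L\Lambda.$$
The problem is blocked, so $\Lambda\ge\kappa$. By the Cauchy–Schwarz inequality, at least $\kappa J$ of the differences are nonzero. Each nonzero difference requires a vertex in one of its two windows. Thus at least $\kappa_1J$ windows contain a vertex, for some constant $\kappa_1>0$.

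*Some vertices are almost collinear.* Fix $k\ge3$. Group consecutive windows into blocks of $K=\lceil4k/\kappa_1\rceil$, with the last block possibly shorter. For small $\varepsilon$ there are at most $2J/K$ blocks. Those with fewer than $k$ vertices account for at most $\kappa_1J/2$ occupied windows. At least $\kappa_1J/(2K)$ blocks therefore contain $k$ or more vertices, and all but $|S|$ of them contain no seed vertex.

By (16), one of these seed-free blocks has defect at most $C_k\varepsilon^{3/2}$. It contains samples $v_1,\dots,v_k$, in order, with
$$|v_k-v_1|\le C_k\varepsilon^{1/2},\qquad |v_l-v_1|+|v_k-v_l|\le|v_k-v_1|+C_k\varepsilon^{3/2}.$$
Given $v_1$ and $v_k$, each other $v_l$ lies in a prolate hyperspheroid. By (2), its measure is at most $C_k\varepsilon^{n-1/2}$. Lemma 6 gives
$$\Pr\big(\mathcal E(\varepsilon,\rho)\big)\le C_k\,\rho^2\big(\rho\,\varepsilon^{n-1/2}\big)^{k-2}.$$

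For any $\nu>0$, take $\rho=\varepsilon^{-(n-1/2)+\nu}$ and choose $k$ so large that this probability is $O(\varepsilon)$. The Borel–Cantelli lemma, (3), and Lemma 5 give $N(\varepsilon)\ge\varepsilon^{-n/2+o(1)}$ almost surely. This proves part (a). Using (14) in place of (3) gives $T_\varepsilon\ge\varepsilon^{-(n-1/2)+o(1)}$ for the $L^2$ informed set. ∎

### B. The Upper Bound

An optimal path $\sigma^*$ is straight away from the obstacles, so it lies in the interior of $X$. By (15), its subpaths of length $2\Delta$ have defect $O(\Delta^3)$. By (4), its second differences at spacing $\Delta$ are $O(\Delta^2)$. Its derivative is therefore Lipschitz.

Let $\xi$ be a Lipschitz vector field with $|\xi|\le1$ that vanishes at $s$ and $t$ and equals the outward gradient of the signed distance near the obstacle boundaries. Fix a small constant $\delta$. For small $\varepsilon$, the curve $\tilde\sigma=\sigma^*+\delta\varepsilon\,\xi(\sigma^*)$ has clearance at least $\delta\varepsilon$.

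Divide $[0,c^*]$ into an odd number of equal intervals of length $\Delta\in[\delta^{3/4}\varepsilon^{1/2},2\delta^{3/4}\varepsilon^{1/2}]$. For each even-numbered interval, let the target be the $(\delta\varepsilon/2)$-neighbourhood of its image under $\tilde\sigma$. There are $O(\varepsilon^{-1/2})$ targets, each of measure at least $\kappa\varepsilon^{n-1/2}$.

Choose one state from each target and add $s$ and $t$. These states have the form $\sigma^*(\tau_l)+y_l$, with $|y_l|\le2\delta\varepsilon$ and $\Delta\le\tau_{l+1}-\tau_l\le3\Delta$. Every edge between consecutive states stays within $\delta\varepsilon/2+C\Delta^2+C\delta\varepsilon\Delta$ of $\tilde\sigma$. This is less than $\delta\varepsilon$ for small $\delta$, so the edges lie in $F$.

To bound the cost, apply
$$|u+y|\le|u|+\frac{u\cdot y}{|u|}+\frac{|y|^2}{2|u|}$$
with $u=\sigma^*(\tau_{l+1})-\sigma^*(\tau_l)$ and $y=y_{l+1}-y_l$. The directions of the chords $u$ have bounded total variation. Summation by parts bounds the sum of the linear terms by $C\delta\varepsilon$. The quadratic terms sum to at most $C(\delta\varepsilon/\Delta)^2\le C\delta^{1/2}\varepsilon$. These constants do not depend on $\delta$, so the path is an $\varepsilon$-solution when $\delta$ is small.

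During the phase $\varepsilon\le c_{i-1}-c^*<2\varepsilon$, each target is hit with conditional probability at least $p$ per iteration. Here $p=\kappa\varepsilon^{n-1/2}$ for the $L^2$ informed set, and $p=\kappa\varepsilon^{n/2}$ for the omniscient set under (5). The phase lasts more than $j$ iterations with probability at most $C\varepsilon^{-1/2}(1-p)^j$. Its expected length is thus $O(p^{-1}\log(1/\varepsilon))$. Summing over phases as in Appendix B, and using the lower bounds above, proves part (b). ∎

### C. A Ball

Let the obstacle be the unit ball at the origin, and let $\Phi<\pi$ be the angle between $s$ and $t$. Put $\beta_s=\arccos(1/|s|)$ and $\beta_t=\arccos(1/|t|)$. The problem is blocked, so $\Phi>\beta_s+\beta_t$. The planar tangent–arc–tangent solution $\sigma^*$ has cost
$$L_0=\tan\beta_s+(\Phi-\beta_s-\beta_t)+\tan\beta_t .$$

For an $\varepsilon$-solution $\sigma$ of length $L$, let $\Omega(\tau)$ be the length of $\sigma/|\sigma|$ on $[0,\tau]$. Then $\Omega(L)\ge\Phi$. Unfold $\sigma$ into the curve $\hat\sigma$ with polar coordinates $(|\sigma|,\Omega)$ in the plane of $\sigma^*$, measuring angles from $s$ towards $t$. This curve has unit speed. Split it where $\Omega=\beta_s$ and where $\Omega=\Omega(L)-\beta_t$.

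The first piece advances exactly $\tan\beta_s$ in the direction $a$ of the tangent from $s$. Its length exceeds $\tan\beta_s$ by $\frac12\int|\hat\sigma'-a|^2$. The last piece is analogous. Since $|\sigma|\ge1$, the length of the middle piece exceeds its angle by at least $\frac12\int(|\sigma|')^2$.

These three excesses and $\Omega(L)-\Phi$ are nonnegative and sum to $L-L_0$. Hence $L_0=c^*$, and each of the four terms is less than $\varepsilon$. By the Cauchy–Schwarz inequality, the outer pieces are within $C\varepsilon^{1/2}$ of the tangent segments, and the middle piece is within $C\varepsilon^{1/2}$ of the arc.

It remains to compare $\sigma$ with $\hat\sigma$. Let $y=\sigma(\tau)/|\sigma(\tau)|$ and $\omega=\min\{\Omega(\tau),\Phi\}$. Then $y\cdot s/|s|\ge\cos\omega-\varepsilon$ and $y\cdot t/|t|\ge\cos(\Phi-\omega)-\varepsilon$. The planar unit vector at angle $\omega$ is
$$y_\omega=\frac{\sin(\Phi-\omega)\,s/|s|+\sin\omega\;t/|t|}{\sin\Phi},$$
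so $y\cdot y_\omega\ge1-2\varepsilon/\sin\Phi$. It follows that $|\sigma-\hat\sigma|\le C\varepsilon^{1/2}$. Thus $X_\varepsilon$ lies within $C\varepsilon^{1/2}$ of $\sigma^*$, which proves (5). ∎

## Appendix D: Proof of Theorem 13

Use the points and targets of Lemma 18 with $\eta=\infty$, and let $M$ be a sufficiently large multiple of $D$. The constants $C$ below depend on neither $M$ nor $j$. We prove the following statement by induction.

> $(\mathrm I_j)$ The set $P_j$ meets every target $B_l(\varepsilon_j)$. If $p_l$ is a bend and $y\in A_l$ has $|y|\le\delta r_j/2$, then $P_j\cap B_l(\varepsilon_j)$ contains a state within $\delta r_j/8$ of $p_l+y$.

For large $M$, a grid of side at most $\ell/M$ places a sample in every ball of radius $\kappa_0\ell$ inside its cube. Property 2 of Lemma 18 therefore gives $(\mathrm I_0)$.

Assume $(\mathrm I_j)$. Then $c^*\le\hat c_j<c^*+\varepsilon_j$. The paths through the targets have edge lengths bounded below by a constant, and their turns near the bends are also bounded below. At each bend, every state of $P_j\cap B_l(\varepsilon_j)$ is therefore a corner. Conversely, every corner $v$ is a vertex of a $2\varepsilon_j$-solution $\sigma$ that turns by at least $1/M$ at $v$, between edges of length at least $1/M$.

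*The set $R_j$ has bounded size.* By Lemma 16, $\sigma$ stays within $C_1r_j$ of a path in $\Sigma^*$, for some constant $C_1$. Put $H=5C_1Mr_j$, which is at most $1/(2M)$. Suppose that optimal path has no bend within time $H$ of the time at which $\sigma$ visits $v$. Both edge directions at $v$ are then within $2C_1r_j/H=2/(5M)$ of the same vector, which is a contradiction. Every corner is therefore within $CMr_j$ of one of finitely many bends. A packing argument gives $|R_j|\le CM^{2n}$.

*Corners near a bend are close to its ridge.* Put $\Delta=8M^2\varepsilon_j\le1/M$. By (4), cutting the corner at distance $\Delta$ from $v$ would save at least $2\varepsilon_j$. That chord is not in $F$, so $F\cap B(v,2\Delta)$ is not convex. If $v$ is within $\delta r_j$ of a bend $p_l$, then this ball must meet two distinct hyperplanes in property 3 of Lemma 18. Hence
$$\operatorname{dist}(v,\,p_l+A_l)\le CM^2\varepsilon_j.\tag{17}$$

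*The next level reaches the targets at bends.* Fix a bend $p_l$. For every $y\in A_l$ with $|y|\le\delta r_j/2$, the set $R_j$ contains a corner within $\delta r_j/8+r_j/M\le\delta r_j/4$ of $p_l+y$. Take these corners, subtract $p_l$, and project them orthogonally onto $A_l$. The convex hull of the projections has support function at least $\delta r_j/4$ in every unit direction of $A_l$. It therefore contains the ball of $A_l$ of radius $\delta r_j/4=\delta r_{j+1}/2$. (For $n=2$ this ball is a single point.)

Let $y$ lie in this ball. By Carathéodory's theorem, $y$ is a convex combination of at most $n-1$ of the projections. Round the weights to multiples of $1/M$, keeping their sum equal to one. This gives $y'\in A_l$ with
$$|y'-y|\le n\delta r_j/M\le\delta r_{j+1}/16.$$
Step 4 forms the combination $q$ of the corners themselves with these rounded weights. By (17), $|q-(p_l+y')|\le CM^2\varepsilon_{j+1}$.

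For large $M$, the cube $q+\varepsilon_{j+1}[-M^3,M^3]^n$ contains the ball that property 2 of Lemma 18 provides near $p_l+y'$. Some sample of $P_{j+1}$ lies in this ball. It belongs to $B_l(\varepsilon_{j+1})$, and its distance from $p_l+y$ is at most $\delta r_{j+1}/16+\delta\varepsilon_{j+1}\le\delta r_{j+1}/8$.

*The next level reaches the other targets.* If $p_l$ is not a bend, then it is a convex combination of two points, each of which is a bend, $s$, or $t$. The weights are multiples of $1/D$, and hence of $1/M$. Replace both points by members of $R_j$ within $\delta r_j$ of them. The resulting $q$ is within $\delta r_j$ of $p_l$. The cube $q+r_{j+1}[-M^3,M^3]^n$ contains $B_l(\varepsilon_{j+1})$, so that target receives a sample. This proves $(\mathrm I_{j+1})$.

For this $M$, the sizes of the sets $R_j$ and $P_j$ are bounded independently of $j$. Each level therefore takes a bounded number of operations, and level $j$ finds a solution with error less than $4^{-j}$. After $i$ operations of the interleaved planner, this copy has received at least $2^{-M}i-1$ of them. The number of levels it has completed thus grows at least linearly in $i$. Drawing $i$ samples takes at least $i$ operations, so the bound also holds in terms of samples. ∎
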